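\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\stable}{\quad(P\text{-stable})}

\title{Asymptotic mixed normality and efficiency of maximum likelihood estimator for Ewens--Pitman networks without edge multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairing consecutive elements of an Ewens--Pitman partition gives a random multigraph with $n$ edges, known as the binary Hollywood model. We study inference for fixed $0<\alpha<1$ and $\theta>-\alpha$ when only the unlabelled simple graph is observed. The sufficient statistic of the partition is then hidden, and the likelihood is a sum over all compatible multigraphs. We prove that this likelihood is locally asymptotically mixed normal in $\alpha$ at rate $n^{\alpha/2}$, and we determine its information. The information per vertex is positive and strictly smaller than that of the multigraph. It is also random, being a function of the latent vertex weights. The maximum likelihood estimator, which uses $n$, is asymptotically mixed normal and efficient for $\alpha$, and Wilks and Bernstein--von Mises theorems hold. We also construct computable estimators and confidence intervals from the neighborhoods of the $m$ largest hubs. They do not use $n$, and their asymptotic efficiency tends to one as $m\to\infty$.
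\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $N=2n$, and write $(z)_j=z(z+1)\cdots(z+j-1)$. For $0<\alpha<1$ and $\theta>-\alpha$, the Ewens--Pitman distribution gives to a partition of $[N]=\{1,\dots,N\}$ with block sizes $d_1,\dots,d_k$ the probability
\begin{equation}\label{eq:eppf}
\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_{i=1}^{N-1}(\theta+i)}\prod_{v=1}^k(1-\alpha)_{d_v-1}.
\end{equation}
Regard the blocks as vertices, and for each $e\in[n]$ join the blocks containing $2e-1$ and $2e$. This multigraph is the binary Hollywood model of Crane and Dempsey \cite{CD}. Its edges represent $n$ interactions, such as messages, and its degrees are the block sizes. The number $K_n$ of vertices satisfies $K_n/N^\alpha\to\M$ almost surely, for a positive random variable $\M$.

Koriyama, Matsuda and Komaki \cite{KMK} showed that the maximum likelihood estimator (MLE) based on the block sizes satisfies
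\begin{equation}\label{eq:kmk}
\sqrt{K_nI_\alpha}\,(\hat\alpha_n^{\rm multi}-\alpha)\to Z\sim \mathcal N(0,1),
\end{equation}
where $I_\alpha$ is the Fisher information of the Sibuya distribution $\sigma_\alpha(j)=\alpha(1-\alpha)_{j-1}/j!$, $j\ge1$. They used \eqref{eq:kmk} to test whether a network is sparse.

Many network data sets record who has interacted with whom, but not how often. The observation is then the unlabelled simple graph $G_n$, obtained by merging parallel edges and deleting loops while keeping all vertices. Its likelihood at $(\alpha,\theta)=(x,y)$ is
\begin{equation}\label{eq:lik}
L_n(x,y)=\frac{\prod_{i=1}^{K_n-1}(y+ix)}{\prod_{i=1}^{N-1}(y+i)}\sum_{\Pi}\ \prod_{U\in\Pi}(1-x)_{|U|-1},
\end{equation}
where the sum is over all partitions $\Pi$ of $[N]$ whose simple graph is $G_n$. Merging is not a small perturbation: it removes all but a vanishing fraction of the edges, and changes the degree of a positive fraction of the vertices. Crane and Dempsey describe maximum likelihood estimation from \eqref{eq:lik} as intractable. This paper determines how much information about $\alpha$ is left in $G_n$, and how to extract it.

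\subsection{Contribution}
Let $P=(P_i)_{i\ge1}$ be the limiting frequencies of the blocks, which we call the vertex weights. Take a Sibuya number of independent draws from $P$ and keep only the set of distinct values. Let $\J=J(\alpha,P)$ be the efficient information about $\alpha$ in this random set when the weights are unknown (Definition~\ref{df:J}). We show that the maximizer $(\hat\alpha_n,\hat\theta_n)$ of \eqref{eq:lik} over the whole parameter space satisfies
\begin{equation}\label{eq:intro}
\sqrt{K_n}\,(\hat\alpha_n-\alpha)\to Z/\sqrt{\J},\qquad 0<\J<I_\alpha,
\end{equation}
with $Z$ independent of $P$ (Theorems~\ref{th:info} and \ref{th:mle}). The likelihood is locally asymptotically mixed normal (Theorem~\ref{th:lamn}). Consequently no estimator based on $G_n$ improves on the MLE in the local minimax sense, even if $\theta$ is known.

Thus erasing multiplicities leaves the rate unchanged and retains the fraction $\J/I_\alpha$ of the information. This fraction is random. With positive probability it is arbitrarily close to $0$, and with positive probability it is arbitrarily close to $1$. In particular, unlike in \eqref{eq:kmk}, normalizing by the number of vertices does not produce a normal limit.

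The bound can be approached without evaluating \eqref{eq:lik}. Select the $m$ vertices of largest degree, and call them hubs. For each other vertex, record which hubs it is adjacent to, and whether it has any further neighbor. Fitting an explicit multinomial model to these records gives $\hat\alpha_{n,m}$ and an estimated information $\hat J_{n,m}$ with
\[
\sqrt{K_n\hat J_{n,m}}\,(\hat\alpha_{n,m}-\alpha)\to Z,\qquad \hat J_{n,m}\to^p\J_m\qquad\text{for each fixed } m,
\]
and $\J_m\uparrow\J$ as $m\to\infty$ (Theorem~\ref{th:hub}). These statistics require neither $n$ nor $\theta$.

\subsection{Prior literature}
The closest result is \eqref{eq:kmk}. Koriyama \cite{Kor} extended it to a class of Gibbs partitions and showed that $I_\alpha=\pi/(\alpha\sin\pi\alpha)$. Estimation under misspecification is treated in \cite{BFN,FN,FV}, a closed-form estimator in \cite{BF}, and further asymptotic regimes of the MLE in \cite{ABF}. In all of these works the block sizes are observed.

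Crane and Dempsey \cite{CD} discuss the projection onto a simple graph, and prove that the projected graph is sparse for every $\alpha\in(0,1)$. Janson \cite{Jan} studies sizes, degrees and limits of simple edge exchangeable graphs, using a Poisson number of edges. Naulet, Rousseau and Caron \cite{NRC} analyze the MLE and the posterior built from the Caron--Fox multigraph likelihood. They note that the Hollywood multigraph falls outside their assumptions, and leave its simple graph undecided. To our knowledge, neither the limit law of the MLE nor the information bound was known for \eqref{eq:lik}.

Several of our tools have precedents. The Sibuya random set underlies the Karlin random sup-measure of Durieu and Wang \cite{DW}. Le Cam and Yang \cite{LY88} treat information loss through conditional expectations of likelihood ratios. The auxiliary gamma variable of Appendix~\ref{ap:aux} is a standard device for normalized random measures \cite{JLP}, and Lemma~\ref{lm:balanced} is an infinite version of balanced sampling \cite{DT}.

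\subsection{Organization}
Section~\ref{sec:prep} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:high} explains the strategy, and Section~\ref{sec:disc} lists limitations. Complete proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:prep}
\subsection{Vertex weights}
Let $P_i=W_i\prod_{j<i}(1-W_j)$ with independent $W_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$. We write $P\sim\mathrm{GEM}(\alpha,\theta)$. Given $P$, let $X_1,X_2,\dots$ be independent with law $P$. The ties among $X_1,\dots,X_N$ have the law \eqref{eq:eppf}, so we may take the interactions to be $\{X_{2e-1},X_{2e}\}$. The limit $\M$ is a function of $P$, and the ranked weights satisfy
\begin{equation}\label{eq:ranked}
P_{(i)}\sim\{\M/(\Gamma(1-\alpha)\,i)\}^{1/\alpha}\quad\text{almost surely}.
\end{equation}
See \cite[Chapter 3]{Pit} for these facts. The weights and the labels $X_j$ are not observed.

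With $\psi$ the digamma function, put $f_x(z)=\psi(1+z)-x\psi(1+xz)$. For each $x\in(0,1)$ this is an increasing bijection from $(-1,\infty)$ onto $\mathbb R$ \cite[Lemma 3.2]{KMK}.

\subsection{Sibuya random set}
Let $p$ be a finite or infinite probability vector with positive entries, and put $p(B)=\sum_{i\in B}p_i$.

\begin{definition}
Let $\xi=(\xi_i)$ be the vector of counts in a $\sigma_\alpha$-distributed number of independent draws from $p$. The Sibuya random set is $A=\{i:\xi_i>0\}$, and $Q_{\alpha,p}$ denotes its law.
\end{definition}
With $|\xi|=\sum_i\xi_i$, the count vector has probability mass function
\begin{equation}\label{eq:multi}
\alpha(1-\alpha)_{|\xi|-1}\prod_i p_i^{\xi_i}/\xi_i!\,,\qquad \xi\ne0.
\end{equation}
The generating function of $\sigma_\alpha$ is $1-(1-z)^\alpha$. Hence, for every set $B$ and every finite nonempty set $S$,
\begin{equation}\label{eq:Q}
\Pr(A\cap B\neq\emptyset)=p(B)^\alpha,\qquad
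Q_{\alpha,p}(S)=\sum_{B\subset S}(-1)^{|S\setminus B|}\{1-(1-p(B))^\alpha\}>0 .
\end{equation}
If $p$ has at least two entries, the law of $A$ determines the parameters through
\begin{equation}\label{eq:inverse}
\sum_i\Pr(i\in A)^{1/\alpha}=1,\qquad p_i=\Pr(i\in A)^{1/\alpha}.
\end{equation}
For finite $p$, the implicit function theorem turns \eqref{eq:inverse} into a smooth left inverse of $(\alpha,p)\mapsto Q_{\alpha,p}$, defined near the image of this map. In particular, the Fisher information matrix of this multinomial model is nonsingular.

\subsection{Stable convergence}
We write $T_n\to T$ ($P$-stable) if $\E[W\phi(T_n)]\to\E[W\phi(T)]$ for every bounded $\sigma(P)$-measurable $W$ and every bounded continuous $\phi$. In that case, if $T_n'\to^pT'$ and $T'$ is $\sigma(P)$-measurable, then $(T_n,T_n')\to(T,T')$ stably \cite[Theorem 3.18]{HL}. Throughout, $Z$ is a standard normal variable independent of $P$.

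\section{Main result}\label{sec:main}
From now on $0<\alpha<1$ and $\theta>-\alpha$ are fixed.

\subsection{Fisher Information}
\begin{definition}\label{df:J}
For a probability vector $p$ with at least two entries, all positive, let
\[
J(\alpha,p)=\inf_\beta\sum_{S}\frac{\bigl\{\partial_\delta Q_{\alpha+\delta,\,p+\delta\beta}(S)|_{\delta=0}\bigr\}^2}{Q_{\alpha,p}(S)},
\]
where $S$ runs over finite nonempty sets, and $\beta$ over finitely supported sequences with $\sum_i\beta_i=0$.
\end{definition}
For finite $p$, $1/J(\alpha,p)$ is the $(\alpha,\alpha)$ entry of the inverse Fisher information matrix of \eqref{eq:Q}. For infinite $p$, let $p^{(m)}$ be the vector indexed by $\{0,\dots,m\}$ whose entries $1,\dots,m$ are the $m$ largest weights in decreasing order, and whose entry $0$ is the remaining mass.

\begin{theorem}\label{th:info}
Let $p_1\ge p_2\ge\cdots$ be a probability vector such that $i^{1/\alpha}p_i$ is bounded away from $0$ and $\infty$.
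\begin{enumerate}
\item[(A)] $J(\alpha,p^{(m)})$ increases to $J(\alpha,p)$ as $m\to\infty$.
\item[(B)] $0<J(\alpha,p^{(1)})\le J(\alpha,p)<I_\alpha$.
\item[(C)] Uniformly over such vectors, $J(\alpha,p)\to0$ as $p_1\to1$, and $J(\alpha,p)\to I_\alpha$ as $p_1\to0$.
\end{enumerate}
\end{theorem}
Relabelling the weights does not change $J$, so by \eqref{eq:ranked} the theorem applies almost surely to
\[
\J=J(\alpha,P),\qquad \J_m=J(\alpha,P^{(m)}).
\]
The stick-breaking construction shows that both $0$ and $1$ are in the support of $P_{(1)}$. By (C), both are also in the support of $\J/I_\alpha$.

\subsection{Maximum Likelihood Estimator}
The next theorem shows that $\J$ is the information per vertex in the entire graph.

\begin{theorem}\label{th:lamn}
There are functions $\Delta_n$ and $\hat J_n$ of $G_n$, which may depend on $(\alpha,\theta)$, such that $\hat J_n\to^p\J$ and $\Delta_n\to\sqrt\J\,Z$ ($P$-stable), and for every $R>0$,
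\[
\sup_{|x-\alpha|\le RN^{-\alpha/2}}\left|\log\frac{L_n(x,\theta)}{L_n(\alpha,\theta)}-\sqrt{K_n}\,(x-\alpha)\Delta_n+\frac12K_n(x-\alpha)^2\hat J_n\right|\to^p0 .
\]
\end{theorem}

\begin{theorem}\label{th:mle}
With probability tending to one, $L_n$ attains its maximum over $\{0<x<1,\ y>-x\}$. Every choice $(\hat\alpha_n,\hat\theta_n)$ of maximizer satisfies $\sqrt{K_n}(\hat\alpha_n-\alpha)=\Delta_n/\J+o_p(1)$, and
\begin{align*}
N^{\alpha/2}(\hat\alpha_n-\alpha)&\to Z/\sqrt{\M\J}\stable,\\
\hat\theta_n&\to^p\alpha f_\alpha^{-1}(\log\M),\\
2\log\frac{L_n(\hat\alpha_n,\hat\theta_n)}{\sup_{y>-\alpha}L_n(\alpha,y)}&\to Z^2\stable.
\end{align*}
\end{theorem}
The limit of $\hat\theta_n$ is the one obtained from the full partition in \cite[Theorem 3.5]{KMK}. The last line gives likelihood ratio confidence sets for $\alpha$ with the usual $\chi^2_1$ calibration.

\begin{corollary}\label{cor:eff}
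\leavevmode
\begin{enumerate}
\item[(A)] Let $T_n$ be any estimator based on $G_n$, $n$ and $\theta$. For every $t>0$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|x-\alpha|\le RN^{-\alpha/2}}{\Pr}_{x,\theta}\bigl(N^{\alpha/2}|T_n-x|>t\bigr)\ge\Pr\bigl(|Z|>t\sqrt{\M\J}\bigr),
\]
with equality for $T_n=\hat\alpha_n$.
\item[(B)] Take a prior under which $x$ has a bounded, continuous and positive density on $(0,1)$, and $y/x$ is independent of $x$ with any probability law on $(-1,\infty)$. The total variation distance between the posterior law of $x$ given $G_n$ and $\mathcal N(\hat\alpha_n,(K_n\J)^{-1})$ tends to zero in probability.
\end{enumerate}
\end{corollary}

\subsection{Hub estimator}
\begin{definition}
Fix $m\ge1$. Put the vertex of $i$th largest degree in $G_n$ into class $i$ for $1\le i\le m$, breaking ties arbitrarily, and put all other vertices into class $0$. For each non-isolated vertex $v$ of class $0$, let $A_v\subset\{0,\dots,m\}$ be the set of classes containing a neighbor of $v$. Define
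\[
(\hat\alpha_{n,m},\hat p_{n,m})\in\operatorname*{arg\,max}_{x,\,p}\ \sum_v\log Q_{x,p}(A_v),\qquad \hat J_{n,m}=J(\hat\alpha_{n,m},\hat p_{n,m}),
\]
where $0<x<1$ and $p$ is a positive probability vector on $\{0,\dots,m\}$. If $K_n\le m$ or there is no maximizer, use an arbitrary fixed parameter value.
\end{definition}
This is a multinomial fit with $2^{m+1}-1$ cells and $m+1$ free parameters, and \eqref{eq:inverse} supplies a starting point. For $m=1$ the model is saturated. The estimator then solves $a^{1/x}+(a')^{1/x}=1$, where $a$ is the fraction of the other vertices that are adjacent to the hub, and $a'$ is the fraction that have a neighbor other than the hub.

\begin{theorem}\label{th:hub}
\leavevmode
\begin{enumerate}
\item[(A)] For each fixed $m$, we have $\hat J_{n,m}\to^p\J_m$ and $\sqrt{K_n\hat J_{n,m}}\,(\hat\alpha_{n,m}-\alpha)\to Z$ ($P$-stable).
\item[(B)] For every $\epsilon>0$, $\lim_{m\to\infty}\limsup_{n\to\infty}\Pr(\sqrt{K_n}\,|\hat\alpha_{n,m}-\hat\alpha_n|>\epsilon)=0$.
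\end{enumerate}
\end{theorem}

\subsection{Application to network data analysis}
Let $z_\gamma$ be the upper $\gamma$-quantile of $\mathcal N(0,1)$. By Theorem~\ref{th:hub}, the interval $[\hat\alpha_{n,m}\pm z_{\gamma/2}(K_n\hat J_{n,m})^{-1/2}]$ has limiting coverage $1-\gamma$.

The underlying interaction network is sparse, meaning that $n/K_n^2\to0$, exactly when $\alpha>1/2$. This can be tested from $G_n$ alone. Reject $H_0:\alpha\le1/2$ when
\[
\sqrt{K_n\hat J_{n,m}}\,(\hat\alpha_{n,m}-1/2)>z_\gamma .
\]
At each fixed null parameter the limiting rejection probability is at most $\gamma$, and at each fixed alternative it is one.

It is not valid to treat the degrees of $G_n$ as block sizes. Let $\check\alpha_n$ be the quasi MLE of \cite{KMK} with plug-in $\theta=0$, computed from these degrees. It solves $(K_n-1)/x=\sum_v\sum_{i=1}^{\deg(v)-1}(i-x)^{-1}$.
\begin{proposition}\label{prop:naive}
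There is a positive random variable $\gamma(P)$ such that $\Pr(\check\alpha_n>\alpha+\gamma(P))\to1$.
\end{proposition}

\section{Proof highlights}\label{sec:high}
We place $G_n$ between two tractable experiments.

The smaller experiment keeps only the sets $A_v$. They behave like $K_n$ independent Sibuya random sets, and carry information $\J_m$ per vertex.

The larger experiment reveals all multiplicities except those of edges at $\ell$ fixed vertices. The set of distinct pairs in a sample is insensitive to a change of order $\sqrt n$ in the sample size. We may therefore randomize the numbers of interactions at these $\ell$ vertices, and a suitable randomization gives a likelihood of exact product form. We may also shift their weights by $O(n^{-\alpha/2})$ in the least favorable direction, because these weights have a smooth density. As $\ell\to\infty$, the resulting information is at most $\J+o(1)$.

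The main difficulty is to show that the two bounds meet, which is Theorem~\ref{th:info}(A). A perturbation of infinitely many weights could conceivably imitate a change of $\alpha$ better than any limit of finite perturbations does. We exclude this by showing that a square-integrable perturbation has finite Dirichlet energy as a function of the logarithm of the rank. Finitely supported sequences are dense for this energy, since the random walk on the half-line is recurrent.

Once the bounds meet, the likelihood ratio of the larger experiment is close to a function of $G_n$. Its conditional expectation given $G_n$ is then close to the same function, which gives Theorem~\ref{th:lamn}. Finally, the relation $a^{1/\alpha}+(a')^{1/\alpha}\approx1$ gives a test with Gaussian error bounds, and this test localizes the global MLE.

\section{Discussion}\label{sec:disc}
Our results concern pairwise interactions and fixed parameters. We give no algorithm for maximizing \eqref{eq:lik} exactly. We also give no rate for $\J_m\uparrow\J$, so the choice of $m$ in finite samples remains open. As in \cite{KMK}, probabilities include the randomness of the weights. Stable convergence gives the stated coverage on each fixed event of positive probability determined by $P$, but makes no assertion conditional on the value of $P$. Interactions among more than two vertices, and graphs that show only the pairs whose multiplicity exceeds a threshold, are natural next cases.

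\appendix
\section{Analysis of the Fisher Information}\label{ap:info}
\subsection{Scores}
Let $\rho(\dd t)=\alpha t^{-1-\alpha}\dd t/\Gamma(1-\alpha)$ on $(0,\infty)$. For $q>0$,
\[
\int(1-e^{-tq})\rho(\dd t)=q^\alpha,\qquad\int te^{-tq}\rho(\dd t)=\alpha q^{\alpha-1}.
\]
Give $t$ the measure $\rho$, let the $\xi_i$ be independent $\mathrm{Poisson}(tp_i)$ given $t$, and restrict to $\xi\neq0$. The result is a probability measure under which $\xi$ has the law \eqref{eq:multi}. Norms and inner products refer to its $L^2$ space. Write $\pi_t$ for the law of $\{i:\xi_i>0\}$ given $t$, before the restriction. Thus $Q_{\alpha,p}(S)=\int\pi_t(S)\rho(\dd t)$.

The Sibuya score $s=\partial_\alpha\log\sigma_\alpha(|\xi|)$ has mean zero and $\|s\|^2=I_\alpha$. The score of $A$ for $\alpha$ is $\bar s=\E[s\mid A]$. For the weights, put
\[
\chi_i(t,S)=\frac{\partial\log\pi_t(S)}{\partial\log p_i}=tp_i\left(\frac{\one\{i\in S\}}{1-e^{-tp_i}}-1\right).
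\]
Under $\pi_t$ these variables are independent and centered, with variances $\omega(tp_i)$, where $\omega(z)=z^2/(e^z-1)\le C\min(z,1)$. For finitely supported $b$, let $\tau_b=\E[\sum_ib_i\chi_i\mid A]$. This is the score of $A$ along the path $p_i(1+\delta b_i)$. Since $\chi_i=-tp_i$ when $i\notin A$, independence under $\pi_t$ shows that $g=\tau_b$ satisfies
\begin{equation}\label{eq:star}
\E[g;\,A\cap B\ne\emptyset]=\alpha\,p(B)^{\alpha-1}\sum_{i\in B}b_ip_i
\end{equation}
for every nonempty $B$.

An integrable function $g$ of $A$ is determined by the left sides of \eqref{eq:star} for finite $B$. Indeed, limits give these quantities for all $B$, differences give $\E[g;A\subset S]$, and M\"obius inversion gives $g$. We refer to this fact as \emph{uniqueness}. The constant $g=\alpha$ satisfies \eqref{eq:star} with $b\equiv1$.

Let $H(p)$ be the closed span of the constants and the $\tau_b$ with $b$ finitely supported and $\sum_ib_ip_i=0$. Let $F(p)$ be its orthogonal complement among square-integrable functions of $A$. These $\tau_b$ and $\bar s$ are centered, so $J(\alpha,p)$ is the squared norm of the projection of $s$ on $F(p)$. We call this projection the efficient score. For finite $p$, uniqueness shows that $H(p)$ is exactly the space of functions satisfying \eqref{eq:star} for some $b$.

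Suppose that $w$ arises by merging the entries of $p$ into finitely many classes. The set $A'$ of classes that meet $A$ is a Sibuya random set with weights $w$. By \eqref{eq:star}, conditional expectation given $A'$ maps $H(p)$ into $H(w)$. Therefore
\begin{equation}\label{eq:merge}
F(w)\subset F(p),\qquad J(\alpha,w)\le J(\alpha,p).
\end{equation}

\subsection{The tangent space}
In this subsection $p$ is as in Theorem~\ref{th:info}, and constants may depend on $(\alpha,p)$. For $k\ge0$ let $D_k=\{2^k,\dots,2^{k+1}-1\}$ and $R_k=\{i:i\ge2^k\}$. Then $p_i\asymp2^{-k/\alpha}$ on $D_k$, and $p(R_k)\asymp2^{k-k/\alpha}$. For a pair of sequences $b=(b_i)_{i\ge1}$ and $\mu=(\mu_k)_{k\ge0}$, define the energy
\[
\mathcal E(b,\mu)=\mu_0^2+\sum_{k\ge0}(\mu_{k+1}-\mu_k)^2+\sum_{k\ge0}2^{-k}\sum_{i\in D_k}(b_i-\mu_k)^2 .
\]

\begin{lemma}\label{lm:upper}
If $b$ and $\mu$ are finitely supported, then $\|\tau_b\|^2\le C\mathcal E(b,\mu)$.
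\end{lemma}
\begin{proof}
Let $\eta(t)$ equal $\mu_k$ at $t=2^{k/\alpha}$, be linear in $\log t$ between these points, and equal $\mu_0$ on $(0,1]$. For $S\ne\emptyset$, the function $\eta(t)t^{-\alpha}\pi_t(S)$ vanishes at $0$ and $\infty$. Moreover $t\partial_t\pi_t(S)=\pi_t(S)\sum_i\chi_i(t,S)$. Integrating the derivative of that function gives $\E[t\eta'-\alpha\eta+\eta\sum_i\chi_i\mid A]=0$. Subtracting this from $\tau_b$ and applying Jensen's inequality, we get
\[
\|\tau_b\|^2\le2\int\sum_i(b_i-\eta(t))^2\omega(tp_i)\,\rho(\dd t)+2\int(\alpha\eta-t\eta')^2(1-e^{-t})\,\rho(\dd t).
\]
Let $T_l=[2^{l/\alpha},2^{(l+1)/\alpha}]$ for $l\in\mathbb Z$, so that $\rho(T_l)\asymp2^{-l}$. On $T_l$ with $l\ge0$ we have $(\alpha\eta-t\eta')^2\le C(l+2)\mathcal E(b,\mu)$. The interval $(0,1]$ contributes at most $C\mu_0^2$. Hence the second integral is at most $C\mathcal E(b,\mu)$.

For the first integral, let $\gamma=\min(1,1/\alpha-1)$ and $i\in D_k$. Then
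\begin{gather*}
\int_{T_l}\omega(tp_i)\rho(\dd t)\le C2^{-k}2^{-\gamma|l-k|},\\
\sup_{t\in T_l}(b_i-\eta(t))^2\le2(b_i-\mu_k)^2+2(|l-k|+1)\sum_{j\ge0:\,|j-k|\le|l-k|}(\mu_{j+1}-\mu_j)^2.
\end{gather*}
Multiply these bounds and sum over $l$, $i\in D_k$ and $k$.
\end{proof}

For the converse we need functions of $A$ whose mean under $\pi_t$ is exactly zero for every $t$. They compare one atom with a random set of smaller atoms that has exactly the same mass.

\begin{lemma}\label{lm:balanced}
There is $C_0$ such that, whenever $C_02^{-k}\le y\le1/2$, there is a random set $B\subset R_k$ with $p(B)=yp(R_k)$ surely and $\Pr(j\in B)=y$ for all $j\in R_k$.
\end{lemma}
\begin{proof}
Put $y_k=y$ and treat $D_k,D_{k+1},\dots$ in turn. Given $y_l\in[0,1]$, draw a new uniform variable $U\in[0,1)$. Include the $r$th element of $D_l$ in $B$ if $\lfloor U+ry_l\rfloor>\lfloor U+(r-1)y_l\rfloor$. Each element has conditional inclusion probability $y_l$, and the partial sums of $\one\{j\in B\}-y_l$ over $D_l$ lie in $(-1,1)$. Set
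\[
y_{l+1}=y_l-\frac1{p(R_{l+1})}\sum_{j\in D_l}(\one\{j\in B\}-y_l)p_j .
\]
Summation by parts gives $|y_{l+1}-y_l|\le p_{2^l}/p(R_{l+1})\le C_12^{-l}$. With $C_0=2C_1$, all $y_l$ remain in $[0,1]$. They form a martingale, so every inclusion probability is $y$. The quantity $p(B\setminus R_l)+y_lp(R_l)$ does not depend on $l$, and letting $l\to\infty$ gives the value of $p(B)$.
\end{proof}

\begin{lemma}\label{lm:tangent}
Let $g$ be a square-integrable function of $A$. If there is a real sequence $b$ such that \eqref{eq:star} holds for all finite nonempty $B$, then $g\in H(p)$.
\end{lemma}
\begin{proof}
\emph{Step 1: $b$ has finite energy.} By \eqref{eq:star}, the sums $\sum_{i\in B}b_ip_i$ over finite sets are bounded. Thus $\sum_i|b_i|p_i<\infty$, and \eqref{eq:star} extends to infinite $B$. Let $\bar b_k=\sum_{j\in R_k}b_jp_j/p(R_k)$.

For an integer $L\ge1$ and $i\in D_k$, put $y_i=p_i/p(R_{k+L})$. Then $y_i\asymp2^{L/\alpha}2^{-(k+L)}$, with constants independent of $k$ and $L$. Fix any sufficiently large $L$. For all large $i$, Lemma~\ref{lm:balanced} provides $B_i\subset R_{k+L}$ with $p(B_i)=p_i$ and inclusion probabilities $y_i$. For these $i$, define
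\[
h_i(S)=\Pr(S\cap B_i\ne\emptyset),\qquad \phi_i(S)=\one\{i\in S\}-h_i(S),
\]
where the probability is over $B_i$ only. Then $\phi_i(\emptyset)=0$, and $\phi_i$ is centered under every $\pi_t$. By \eqref{eq:star},
\begin{equation}\label{eq:pairing}
\langle g,\phi_i\rangle=\alpha p_i^\alpha(b_i-\bar b_{k+L}).
\end{equation}
For $i\le j$, take $B_j'$ distributed as $B_j$ and independent of $B_i$. Then $\E\,p(B_i\cap B_j')=y_ip_j$, and
\[
0\le\operatorname{Cov}_{\pi_t}(h_i,h_j)=\E\bigl[e^{-tp(B_i\cup B_j')}(1-e^{-tp(B_i\cap B_j')})\bigr]\le te^{-tp_i}y_ip_j .
\]
The $\rho$-integral of the right side is at most $Ci^{-2}(i/j)^{1/\alpha}$. The indicators $\one\{i\in A\}$ are independent under $\pi_t$, and the $\rho$-integral of the $i$th variance is at most $p_i^\alpha\le C/i$. Consequently, for finitely supported $(a_i)$,
\begin{align*}
\Bigl\|\sum_ia_i\sqrt i\,\phi_i\Bigr\|^2&=\int\operatorname{Var}_{\pi_t}\Bigl(\sum_ia_i\sqrt i\,\phi_i\Bigr)\rho(\dd t)\\
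&\le C\sum_ia_i^2+C\sum_{i\le j}\frac{|a_ia_j|}{\sqrt{ij}}\Bigl(\frac ij\Bigr)^{1/\alpha-1}\le C'\sum_ia_i^2 .
\end{align*}
The last step is Schur's test with weights $i^{-1/2}$. By duality, $\sum_ii\langle g,\phi_i\rangle^2<\infty$. Together with \eqref{eq:pairing}, this gives
\[
\sum_k2^{-k}\sum_{i\in D_k}(b_i-\bar b_{k+L})^2<\infty .
\]
The same holds with $L+1$ in place of $L$. Comparing the two sums yields $\sum_k(\bar b_{k+L+1}-\bar b_{k+L})^2<\infty$. Hence $\mathcal E(b,\mu)<\infty$ for $\mu_k=\bar b_{k+L}$.

\emph{Step 2: approximation.} Finitely supported pairs are dense among pairs of finite energy. To see this, first set $b_i=\mu_k=\mu_r$ for all $k\ge r$ and $i\in D_k$. The energy of the change tends to zero as $r\to\infty$. Then let this constant go linearly to zero over $r'$ further blocks $D_k$. The energy of the second change is $\mu_r^2/r'$.

Let $(b^{j},\mu^{j})$ be finitely supported and converge to $(b,\mu)$ in energy, hence coordinatewise. By Lemma~\ref{lm:upper}, $\tau_{b^j}$ converges in $L^2$. The limit satisfies \eqref{eq:star} for finite $B$, so it is $g$ by uniqueness.

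It remains to show that $\tau_b\in H(p)$ for every finitely supported $b$, even if $p\cdot b=\sum_ip_ib_i\ne0$. The approximation just described, applied to the constant sequence $1$, gives finitely supported $e^j$ with $0\le e^j\le1$, $p\cdot e^j\to1$ and $\tau_{e^j}\to\alpha$. By definition, $\tau_b-\frac{p\cdot b}{p\cdot e^j}\tau_{e^j}\in H(p)$. Letting $j\to\infty$ finishes the proof, because $H(p)$ contains the constants.
\end{proof}

\subsection{Proof of Theorem~\ref{th:info}}
(A) By \eqref{eq:merge}, the spaces $F(p^{(m)})$ increase and lie in $F(p)$. Let $g\in F(p)$ be orthogonal to all of them. For each $m$, the conditional expectation of $g$ given the merged set belongs to $H(p^{(m)})$. Therefore \eqref{eq:star} holds for $B\subset[m]$. The coefficients $b_i$ are determined by the singletons, so they do not depend on $m$. Lemma~\ref{lm:tangent} gives $g\in H(p)$, and thus $g=0$. So $\bigcup_mF(p^{(m)})$ is dense in $F(p)$, and the projections of $s$ converge.

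(B) Positivity follows from the nonsingularity noted after \eqref{eq:inverse}. Also $J(\alpha,p)\le\|\bar s\|^2<\|s\|^2$, since $s$ is not constant on $\{A=\{1\}\}$.

(C) The event $E=\{A\ne\{1\}\}$ has probability $(1-p_1)^\alpha$. Since $s$ is centered,
\[
J(\alpha,p)\le\|\bar s\|^2\le\E[s^2;E]+\E[s;E]^2/\Pr(E^c).
\]
The law of $s$ does not depend on $p$, so this bound tends to zero uniformly as $p_1\to1$.

Next let $w$ be uniform on $m$ points. By symmetry, its score $\bar s$ is orthogonal to all $\tau_b$ with $\sum_ib_i=0$. Hence $J(\alpha,w)=\|\bar s\|^2\ge\langle s,\phi(|A|)\rangle^2/\|\phi(|A|)\|^2$ for bounded $\phi$. As $m\to\infty$, we have $|A|=|\xi|$ with probability tending to one. Taking $\phi$ to be a truncation of the Sibuya score shows that $J(\alpha,w)\to I_\alpha$. For fixed $m$, a vector $p$ with small $p_1$ can be merged into $m$ classes whose masses are within $p_1$ of $1/m$. Now use \eqref{eq:merge} and the continuity of $J(\alpha,\cdot)$ on the open simplex. \qed

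\section{An auxiliary experiment}\label{ap:aux}
Fix $\ell\ge1$. Put $w_i=P_i$ for $1\le i\le\ell$, $w_0=1-\sum_{i=1}^{\ell}w_i$ and $\vartheta=\theta+\ell\alpha>0$. The sequence $P'=(P_v/w_0)_{v>\ell}$ is $\mathrm{GEM}(\alpha,\vartheta)$ and is independent of $w=(w_0,\dots,w_\ell)$. Given $P$, construct a graph $G_n'$ as follows.
\begin{enumerate}
\item Draw $\nu$ with $\nu/2\sim\mathrm{Binomial}(n,w_0^2)$, and then $U\sim\mathrm{Gamma}(\nu+\vartheta,1)$.
\item From $P'$, take $\nu$ draws of type $0$ and independent $\mathrm{Poisson}(Uw_i/w_0)$ numbers of draws of type $i$, $1\le i\le\ell$.
\item Pair consecutive draws of type $0$, join each draw of type $i\ge1$ to vertex $i$, and join all pairs in $[\ell]$. Merge parallel edges and delete loops.
\end{enumerate}
Let $k$ be the number of distinct values drawn, and list them in uniformly random order. If the $v$th value has count vector $\xi_v=(\xi_{v,0},\dots,\xi_{v,\ell})$, put
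\[
Y_v=(\xi_{v,0},\one\{\xi_{v,1}>0\},\dots,\one\{\xi_{v,\ell}>0\}).
\]
Let $q_{\alpha,w}$ be the law of the same function of a vector with law \eqref{eq:multi} and weights $w$. Given $(w,\nu,k,Y_1,\dots,Y_k)$, the draws of type $0$ are matched uniformly. So the unlabelled graph $G_n'$ is produced from $(Y_v)$ by a Markov kernel that does not involve the parameters.

\begin{lemma}\label{lm:product}
Given $(w,\nu)$, the probability of $(k,Y_1,\dots,Y_k)$ is
\begin{equation}\label{eq:product}
\frac{\nu!\,\Gamma(\vartheta)\,w_0^{\vartheta}}{\Gamma(\nu+\vartheta)}\cdot\frac{\Gamma(\vartheta/\alpha+k)}{\Gamma(\vartheta/\alpha)\,k!}\cdot\prod_{v=1}^kq_{\alpha,w}(Y_v)\cdot\one\Bigl\{\sum_vY_{v,0}=\nu\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n_i$ be the number of draws of type $i\ge1$, and let $T=\nu+\sum_in_i$. Integrating out $U$, these numbers have probability
\[
\frac{\Gamma(T+\vartheta)}{\Gamma(\nu+\vartheta)}\,w_0^{\nu+\vartheta}\prod_{i=1}^\ell\frac{w_i^{n_i}}{n_i!}.
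\]
There are $\nu!\prod_in_i!/\prod_{v,i}\xi_{v,i}!$ ordered partitions of the draws with count vectors $\xi_1,\dots,\xi_k$. By \eqref{eq:eppf}, each has probability
\[
\frac{\Gamma(\vartheta)\,\Gamma(\vartheta/\alpha+k)}{k!\,\Gamma(T+\vartheta)\,\Gamma(\vartheta/\alpha)}\prod_v\alpha(1-\alpha)_{|\xi_v|-1}.
\]
Multiply the three expressions. The factor $\Gamma(T+\vartheta)$ cancels, leaving the first two factors of \eqref{eq:product} times a product of the masses \eqref{eq:multi}. Now sum over the $\xi_v$ compatible with $Y_v$.
\end{proof}

\begin{lemma}\label{lm:tv}
Under parameters $(\alpha_n,\theta)$ with $\alpha_n\to\alpha$, the graphs $G_n$ and $G_n'$ can be constructed from the same $P$ so that they agree, including their vertex labels, with probability tending to one.
\end{lemma}
\begin{proof}
Couple the stick-breaking variables so that the weights converge coordinatewise almost surely, and hence in $\ell^1$. It suffices to argue conditionally on such a convergent sequence of weights.

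In both models there are $\nu/2$ interactions avoiding $[\ell]$, and we take them to be the same. In the original model the other $n'=n-\nu/2$ interactions are independent draws from the law $r$ of an unordered pair conditioned to meet $[\ell]$. For $i\le\ell<v$ we have $r(\{i,v\})=2P_iP_v/(1-w_0^2)$. Replace $n'$ by a Poisson number with mean
\[
\lambda=U(1-w_0^2)/(2w_0^2).
\]
Then the pairs $\{i,v\}$ occur independent $\mathrm{Poisson}(UP_iP_v/w_0^2)$ numbers of times, exactly as in $G_n'$. Both $\lambda$ and $n'$ equal $n(1-w_0^2)+O_p(\sqrt n)$, so $\sqrt\lambda-\sqrt{n'}=O_p(1)$.

Fix $j\ge\ell$, and let $\epsilon_j$ be the $r$-mass of the pairs not contained in $[j]$. In either scheme, every pair that is contained in $[j]$ and meets $[\ell]$ occurs with probability tending to one. Given their number, the remaining pairs have the same law in both schemes. That number is $\mathrm{Binomial}(n',\epsilon_j)$ in one scheme and $\mathrm{Poisson}(\lambda\epsilon_j)$ in the other. The total variation distance between these laws is at most $\epsilon_j+\sqrt{\epsilon_j}\,|\sqrt\lambda-\sqrt{n'}|$, by Poisson approximation of the binomial law and the Hellinger bound for two Poisson laws. Let $n\to\infty$ and then $j\to\infty$.
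\end{proof}

In particular, under $(\alpha,\theta)$ we have $k=K_n-\ell$ with probability tending to one, and $\nu/k^{1/\alpha}\to^pw_0^2\M^{-1/\alpha}$. By Lemma~\ref{lm:product}, the next lemma therefore applies conditionally on $(w,\nu,k)$.

\begin{lemma}\label{lm:clt}
Fix $w$, and let $k\to\infty$ with $\nu/k^{1/\alpha}$ in a compact subset of $(0,\infty)$. Let $Y_1,\dots,Y_k$ be an i.i.d.\ sample from $q_{\alpha,w}$ conditioned on $\sum_vY_{v,0}=\nu$.
\begin{enumerate}
\item[(A)] For fixed $\lambda\in(0,1)$ and large $k$, the density of $(Y_v)_{v\le\lceil\lambda k\rceil}$ with respect to the product law is bounded by a constant.
\item[(B)] If $f\in L^2(q_{\alpha,w})$ has mean zero, then $k^{-1/2}\sum_vf(Y_v)\to\mathcal N(0,\|f\|^2)$ in distribution.
\end{enumerate}
\end{lemma}
\begin{proof}
By passing to subsequences, assume that $\nu/k^{1/\alpha}$ converges. Put $S_j=\sum_{v\le j}Y_{v,0}$ and $j=\lceil\lambda k\rceil$. Under the product law, $Y_{1,0}$ has generating function $1-w_0^\alpha(1-z)^\alpha$. It has span one and is in the normal domain of attraction of a positive $\alpha$-stable law. The density $g$ of that law is bounded, continuous, and positive on $(0,\infty)$. The local limit theorem \cite[\S50]{GK} states that
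\[
\sup_i\bigl|k^{1/\alpha}\Pr(S_k=i)-g(i/k^{1/\alpha})\bigr|\to0.
\]
The density in (A) is $\Pr(S_{k-j}=\nu-i)/\Pr(S_k=\nu)$ evaluated at $i=S_j$. It therefore equals $\Phi(S_j/k^{1/\alpha})+o(1)$ uniformly, for a bounded continuous function $\Phi$. This proves (A).

Under the product law, $\E\min(1,Y_{1,0}/k^{1/\alpha})=O(1/k)$. Split according to $|f|\le R$ and $|f|>R$, apply Cauchy--Schwarz to the second part, and let $R\to\infty$. This gives, for real $a,b$,
\[
\E\bigl|(e^{\mathrm iaf(Y_1)/\sqrt k}-1)(e^{\mathrm ibY_{1,0}/k^{1/\alpha}}-1)\bigr|=o(1/k).
\]
Thus $k^{-1/2}\sum_{v\le j}f(Y_v)$ and $S_j/k^{1/\alpha}$ are asymptotically independent. By the form of the density, the first of these converges to $\mathcal N(0,\lambda\|f\|^2)$ under the conditioned law as well. By exchangeability, the same argument gives the limit $\mathcal N(0,(1-\lambda)\|f\|^2)$ for the normalized sum over $v>j$. Letting $\lambda\uparrow1$ proves (B).
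\end{proof}

\section{Proofs for the hub estimator}\label{ap:hub}
\subsection{Proof of Theorem~\ref{th:hub}(A)}
By Lemmas~\ref{lm:tv} and \ref{lm:clt}, $\deg(i)/K_n\to^pP_i^\alpha$ for each $i$. Every vertex outside $[\ell]$ has degree at most $\ell+\#\{v:Y_{v,0}>0\}=K_n(w_0^\alpha+o_p(1))$. The weights are almost surely distinct, and $w_0\to0$ as $\ell\to\infty$. Hence, with probability tending to one, the $m$ hubs are the vertices with the $m$ largest weights, in the correct order.

Deleting loops is harmless. Given $P$, the expected number of vertices $v>\ell$ that have a loop but no neighbor outside $[\ell]$ is at most
\[
\sum_{v>\ell}nP_v^2\{1-2P_v(w_0-P_v)\}^{n-1}.
\]
This tends to zero by dominated convergence, since the terms are bounded by a constant times $P_v$.

Let $E_\ell$ be the event that the $m$ largest weights have indices in $[\ell]$, so that $\Pr(E_\ell)\to1$ as $\ell\to\infty$. On $E_\ell$, apart from an event of vanishing probability, each $A_v$ with $v\notin[\ell]$ is the function of $Y_v$ obtained by keeping the $m$ largest of $w_1,\dots,w_\ell$ and merging all other types. Under $q_{\alpha,w}$, this function has law $Q_{\alpha,P^{(m)}}$. By Lemma~\ref{lm:clt}, the empirical law of the $A_v$ is therefore $Q_{\alpha,P^{(m)}}+O_p(K_n^{-1/2})$.

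The multinomial model \eqref{eq:Q} is smooth, has positive cell probabilities, and has the smooth left inverse \eqref{eq:inverse}. In such a model the MLE exists for empirical laws near the true law, and it is differentiable there as a function of the empirical law, with the usual linear term \cite{Birch}. Write $s_m$ for the efficient score at $(\alpha,P^{(m)})$, so that $\|s_m\|^2=\J_m$. We obtain $\hat J_{n,m}\to^p\J_m$ and
\begin{equation}\label{eq:linear}
\Delta_{n,m}:=\sqrt{K_n}\,\hat J_{n,m}(\hat\alpha_{n,m}-\alpha)=K_n^{-1/2}\sum_vs_m(A_v)+o_p(1).
\end{equation}
Let $W$ be a bounded function of finitely many $P_i$, and take $\ell$ so large that $W$ is a function of $w$. Lemma~\ref{lm:clt}, applied given $w$, yields
\[
\limsup_{n\to\infty}\bigl|\E[We^{\mathrm ia\Delta_{n,m}}]-\E[We^{-a^2\J_m/2}]\bigr|\le4\|W\|_\infty\Pr(E_\ell^c).
\]
Let $\ell\to\infty$. Such $W$ are dense in $L^1(\sigma(P))$, so $\Delta_{n,m}\to\sqrt{\J_m}Z$ stably. Division by $\hat J_{n,m}^{1/2}$ proves (A). \qed

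\subsection{Proof of Proposition~\ref{prop:naive}}
Let $d_v$ be the block sizes. By \cite[Lemmas B.3 and C.1]{KMK}, the decreasing function
\[
x\mapsto\frac1{K_n}\Bigl\{\frac{K_n-1}x-\sum_v\sum_{i=1}^{d_v-1}\frac1{i-x}\Bigr\}
\]
converges in probability to a continuous function that vanishes at $\alpha$. By monotonicity, the convergence is locally uniform. Replacing $d_v$ by $\deg(v)\le d_v$ raises the function by at least the fraction of vertices with $\deg(v)=1$ and $d_v\ge2$.

By the preceding proof, applied for every $m$, the fraction with $\deg(v)=1$ is at least $\sum_i\{1-(1-P_i)^\alpha\}-o_p(1)$. The fraction with $d_v=1$ tends to $\sigma_\alpha(1)=\alpha$ \cite[Lemma 3.11]{Pit}. Since $1-(1-P_i)^\alpha>\alpha P_i$, the difference of these limits is positive. The root therefore moves to the right by a positive amount depending on $P$. \qed

\section{Proofs for MLE}\label{ap:mle}
\subsection{The likelihood ratio at a local alternative}
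\begin{lemma}\label{lm:local}
Fix $h\in\mathbb R$, put $\delta=hN^{-\alpha/2}$, and let $V_{n,m}=\exp(\delta\sqrt{K_n}\Delta_{n,m}-\delta^2K_n\hat J_{n,m}/2)$. For every $\epsilon>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Pr\left(\left|\log\frac{L_n(\alpha+\delta,\theta)}{L_n(\alpha,\theta)}-\log V_{n,m}\right|>\epsilon\right)=0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: scores in the auxiliary experiment.} Fix $\ell$, $w$, and $\beta\in\mathbb R^{\ell+1}$ with $\beta_0=0$ and $\sum_i\beta_i=0$. The law $q_{\alpha,w}$ is the $Y$-marginal of the probability measure
\[
\rho(\dd t)\,\frac{e^{-tw_0}(tw_0)^{Y_0}}{Y_0!}\prod_{i=1}^\ell(1-e^{-tw_i})^{Y_i}e^{-tw_i(1-Y_i)},\qquad Y\ne0 .
\]
Along the path $(\alpha+\delta,w+\delta\beta)$, the square root of its density is continuously differentiable. Its score at $\delta=0$ is $1/\alpha+\psi(1-\alpha)-\log t+\sum_{i=1}^\ell(\beta_i/w_i)\chi_i$. Its Fisher information is finite and continuous in $\delta$, by dominated convergence. The path is thus differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. This property passes to marginals, with the score replaced by its conditional expectation \cite{LY88}. In the notation of Appendix~\ref{ap:info}, the score of $Y$ is
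\[
u=\E\Bigl[s+\sum_{i=1}^\ell(\beta_i/w_i)\chi_i\Bigm|Y\Bigr].
\]
For $m\le\ell$, let $f$ be the efficient score of the merged model that keeps the $m$ largest of $w_1,\dots,w_\ell$. It is a function of $Y$, and it is orthogonal to each $\chi_i$ by \eqref{eq:star}. Hence $\langle u,f\rangle=\langle s,f\rangle=\|f\|^2$, and
\begin{equation}\label{eq:pyth}
\|u-f\|^2=\|u\|^2-\|f\|^2 .
\end{equation}
On $E_\ell$ we have $f=s_m$ and $\|f\|^2=\J_m$.

\emph{Step 2: choice of direction.} Fix $P$, and realize $Y$ on the space of Appendix~\ref{ap:info} with $p=P$ and $Y_0=\sum_{j>\ell}\xi_j$. Then $Y$ is measurable with respect to $\mathcal H_\ell=\sigma(A,(\xi_j)_{j>\ell})$. These $\sigma$-fields decrease to $\sigma(A)$, because $A$ is finite. For a fixed finitely supported direction $\beta$, reverse martingale convergence gives $\limsup_\ell\|u\|\le\|\bar s+\tau_b\|$, where $b_i=\beta_i/P_i$. Therefore
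\[
\limsup_{\ell\to\infty}\ \inf_\beta\|u\|^2\le\J\quad\text{almost surely}.
\]
For fixed $\ell$ the infimum depends only on $w$. Choose a measurable near-minimizer from a countable dense set of directions, and approximate it in probability by a smooth function of $w$. In this way we find, for each $m$, an integer $\ell\ge m$ and a smooth field $\beta(w)$ such that
\[
\Pr\bigl(E_\ell\cap\{\|u\|^2\le\J+1/m\}\bigr)\ge1-1/m .
\]
The field has compact support in the open simplex and satisfies $\beta_0=0$ and $\sum_i\beta_i=0$. With these choices, \eqref{eq:pyth} and Theorem~\ref{th:info}(A) give
\begin{equation}\label{eq:close}
\|u-f\|\to^p0\qquad\text{as }m\to\infty .
\end{equation}

\emph{Step 3: change of measure.} Let $\mathsf P_n^0$ be the law of $(w,\nu,k,(Y_v),G_n')$ under $(\alpha,\theta)$, with $G_n'$ unlabelled. Define $\mathsf P_n^h$ by drawing $w$ from the same law as under $\mathsf P_n^0$, and then generating the other variables with parameters $(\alpha+\delta,\theta)$ and weights $w+\delta\beta(w)$.

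For large $n$, the map $w\mapsto w+\delta\beta(w)$ is a diffeomorphism of the open simplex. The density of the shifted vector converges pointwise to the density of $w$ under $\mathrm{GEM}(\alpha,\theta)$. So does the density of $w$ under $\mathrm{GEM}(\alpha+\delta,\theta)$. By Scheff\'e's lemma and Lemma~\ref{lm:tv}, the laws of $G_n'$ under $\mathsf P_n^0$ and $\mathsf P_n^h$ are within $o(1)$ in total variation of the laws of $G_n$ under $(\alpha,\theta)$ and $(\alpha+\delta,\theta)$, respectively. With $\Lambda_n=\dd\mathsf P_n^h/\dd\mathsf P_n^0$, it follows that, under the coupling at $(\alpha,\theta)$,
\begin{equation}\label{eq:condexp}
L_n(\alpha+\delta,\theta)/L_n(\alpha,\theta)=\E[\Lambda_n\mid G_n']+o_p(1).
\end{equation}

The shift fixes $w_0$, and hence the law of $\nu$. It changes the logarithms of the first two factors of \eqref{eq:product} by $O_p(|\delta|\log n)=o_p(1)$. To the remaining product we apply the i.i.d.\ likelihood expansion \cite[Theorem 7.2]{vdV}, separately on each half of the sample. Lemma~\ref{lm:clt}(A) and exchangeability transfer its negligible remainders to the conditioned law. Thus
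\[
\log\Lambda_n=\delta\sum_vu(Y_v)-\tfrac12\delta^2k\|u\|^2+o_p(1).
\]
By \eqref{eq:linear} and \eqref{eq:pyth}, on $E_\ell$,
\[
\log\Lambda_n-\log V_{n,m}=\delta\sum_v(u-f)(Y_v)-\tfrac12\delta^2k\|u-f\|^2+o_p(1).
\]
Since $\delta^2k\to^ph^2\M$, Lemma~\ref{lm:clt}(B) and \eqref{eq:close} show that this difference tends to zero in probability as $n\to\infty$ and then $m\to\infty$.

\emph{Step 4: conditioning.} Compute $V_{n,m}$ from $G_n'$, and put $V=\min(V_{n,m},C)$. As $\E\Lambda_n=1$,
\[
\E\bigl|\E[\Lambda_n\mid G_n']-V\bigr|\le\E|\Lambda_n-V|=1-\E V+2\E(V-\Lambda_n)_+ .
\]
Let $n\to\infty$ and then $m\to\infty$. The last term vanishes by Step 3 and bounded convergence. In the same limit, $V_{n,m}$ converges in law to $\exp(h\sqrt{\M\J}Z-h^2\M\J/2)$, which is positive and has mean one. So the limit of $1-\E V$ tends to zero as $C\to\infty$. Together with \eqref{eq:condexp}, this proves the lemma.
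\end{proof}

\subsection{Dependence on the second parameter}
The variable $y$ enters \eqref{eq:lik} only through the first factor, as it does for the full partition in \cite{KMK}. For $z>-1$, put
\[
\Phi_{n,x}(z)=\log\frac{L_n(x,xz)}{L_n(x,0)}=\sum_{i=1}^{K_n-1}\log\Bigl(1+\frac zi\Bigr)-\sum_{i=1}^{N-1}\log\Bigl(1+\frac{xz}i\Bigr).
\]
\begin{lemma}\label{lm:theta}
\leavevmode
\begin{enumerate}
\item[(A)] Fix $\epsilon>0$ and $0<\kappa<\min(\alpha,1-\alpha)$. For every $c>0$ there is $C$ such that, for large $n$, the bound $\sup_z\Phi_{n,x}(z)\le C+cN^\alpha(x-\alpha)^2$ holds whenever $\kappa\le x\le1-\kappa$ and $\epsilon\le K_n/N^\alpha\le1/\epsilon$.
\item[(B)] Let $\Phi(z)=\int_0^z(\log\M-f_\alpha(t))\,\dd t$ and $z^*=f_\alpha^{-1}(\log\M)$. Fix $R>0$. Almost surely, and uniformly in $|x-\alpha|\le RN^{-\alpha/2}$, the function $\Phi_{n,x}$ converges to $\Phi$ uniformly on compact subsets of $(-1,\infty)$, it attains its maximum for large $n$, and all its maximizers converge to $z^*$.
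\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=K_n$ and $\lambda=\log(K/N^x)=(\alpha-x)\log N+O(1)$. For $z\ge K$ and large $n$,
\[
z\Phi_{n,x}'(z)\le K-xz\log\frac{N+z}{1+z}\le K-\kappa K\log\Bigl(1+\frac N{4K}\Bigr)<0 .
\]
For $-1<z\le K$ we have, uniformly,
\begin{equation}\label{eq:deriv}
\Phi_{n,x}'(z)=\psi(K+z)-x\psi(N+xz)-f_x(z)=\lambda+\log(1+z/K)-f_x(z)+o(1).
\end{equation}
The function $f_x$ is increasing, and $f_x(z)=(1-x)\log(1+z)+O(1)$ for $z\ge0$. Integration gives $\Phi_{n,x}(z)\le|\lambda|+C$ for $z\le0$, and $\Phi_{n,x}(z)\le(\lambda+C)z-(1-x)z\log(1+z)$ for $0\le z\le K$. Hence
\[
\sup_z\Phi_{n,x}(z)\le C\bigl(1+|x-\alpha|\log N+N^{(\alpha-x)/(1-x)}\bigr).
\]
This is bounded when $|x-\alpha|\le1/\log N$. Otherwise it is $o(N^\alpha/\log^2N)$, because $(\alpha-\kappa)/(1-\kappa)<\alpha$. This proves (A).

In (B) we have $\lambda\to\log\M$, so \eqref{eq:deriv} gives the convergence on compact sets. It also shows that, for small fixed $\gamma>0$ and large $n$, the derivative is positive on $(-1,z^*-\gamma]$ and negative on $[z^*+\gamma,\infty)$. For the latter interval, note that $\log(1+z/K)=o(1)$ when $z\le\sqrt K$, while $f_x(z)\to\infty$ when $z\ge\sqrt K$.
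\end{proof}

\subsection{Proof of Theorem~\ref{th:lamn}}
The function $L_n(x,0)$ is a positive linear combination of products $x^{K_n-1}\prod_v(1-x)_{d_v-1}$. On $[\kappa,1-\kappa]$, the logarithm of each product has second derivative at least $-2C_\kappa K_n$, for a constant $C_\kappa$. Since sums of log-convex functions are log-convex,
\begin{equation}\label{eq:convex}
x\mapsto\log L_n(x,0)+C_\kappa K_n(x-\alpha)^2\quad\text{is convex on }[\kappa,1-\kappa].
\end{equation}
By Appendix~\ref{ap:hub}, Theorem~\ref{th:info}(A), Lemma~\ref{lm:local} and a diagonal argument, we can choose $m_n\to\infty$ so that $\Delta_n=\Delta_{n,m_n}$ and $\hat J_n=\hat J_{n,m_n}$ have the asserted limits, and the expansion holds at $x=\alpha+hN^{-\alpha/2}$ for every rational $h$.

By Lemma~\ref{lm:theta}(B), replacing $\theta$ by $0$ changes the log-likelihood ratio by $o_p(1)$, uniformly for bounded $h$. By \eqref{eq:convex}, the modified ratio becomes convex in $h$ after adding $C_\kappa K_nN^{-\alpha}h^2$. A convex function that is close to a quadratic on a fine grid is uniformly close to it on interior intervals. The quadratics here have tight coefficients, so the expansion is uniform for $|h|\le R$. \qed

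\subsection{A global bound on the likelihood}
For a vertex $o$, let $a_o$ be the fraction of the other vertices that are adjacent to $o$. Let $a_o'$ be the fraction of the other vertices that have a neighbor different from $o$. For $\epsilon>0$, let $\Omega_n$ be the event that $\epsilon\le K_n/N^\alpha\le1/\epsilon$ and that some vertex $o$ satisfies
\begin{equation}\label{eq:witness}
a_o,a_o'\in[\epsilon,1-\epsilon],\qquad\bigl|a_o^{1/\alpha}+(a_o')^{1/\alpha}-1\bigr|\le N^{-\alpha/2}/\epsilon .
\end{equation}
This event is determined by $G_n$. Appendix~\ref{ap:hub} with $m=1$ shows that $\liminf_n\Pr_{\alpha,\theta}(\Omega_n)\to1$ as $\epsilon\to0$.

\begin{proposition}\label{prop:envelope}
For every $\epsilon>0$ there are $c,C>0$ such that, for large $n$,
\[
\E_{\alpha,\theta}\Bigl[\one_{\Omega_n}\sup_{0<x<1,\ y>-x}e^{cN^\alpha(x-\alpha)^2}\frac{L_n(x,y)}{L_n(\alpha,\theta)}\Bigr]\le C .
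\]
\end{proposition}

Given the block sizes $d_1,\dots,d_k$, the multigraph is a uniform matching of $N$ half-edges, whatever the parameters are. Let $\varphi(z)=k^{-1}\sum_vz^{d_v}$. Let $\zeta_o$ be the fraction of the $N-d_o$ half-edges outside $o$ that are matched to $o$, and put
\[
e_o=|a_o-1+\varphi(1-\zeta_o)|+|a_o'-1+\varphi(\zeta_o)| .
\]
\begin{lemma}\label{lm:matching}
There are universal constants $c,C>0$ such that $\Pr(e_o>r\mid d_1,\dots,d_k)\le Ce^{-ckr^2}$ for all $k\ge2$, $o\in[k]$ and $r\in[0,1]$.
\end{lemma}
\begin{proof}
Given $\zeta_o$, the half-edges matched to $o$ form a uniform subset of fixed size. Its membership indicators are negatively associated \cite{JP}. So are the indicators, indexed by $v\ne o$, that $v$ has a half-edge in the subset. The same holds for the indicators that $v$ has a half-edge outside the subset. Hoeffding's inequality therefore applies to both sums \cite{DR}.

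In a two-color urn of size $N-d_o$, the laws of $d_v$ draws with and without replacement differ by at most $4d_v/(N-d_o)$ in total variation \cite[Theorem 4]{DF}. These errors sum to $4$. The two sums thus have means $k(1-\varphi(1-\zeta_o))+O(1)$ and $k(1-\varphi(\zeta_o))+O(1)$.

The first sum is $(k-1)a_o$. The second exceeds $(k-1)a_o'$ by the number $T$ of vertices that have half-edges outside the subset, all of which form loops. Suppose that $N'$ half-edges remain outside $o$ and the subset, with $r_v$ of them at $v$. They are matched uniformly. Requiring only that the first remaining half-edge of each of $j$ vertices forms a loop, we get, for $1\le j\le N'/2$,
\[
\Pr(T\ge j)\le\frac{(\sum_vr_v)^j}{j!\,(N'-1)(N'-3)\cdots(N'-2j+1)}\le\frac{e^j}{j!}.
\]
Here we used $(N'-1)!!\ge(N'/e)^{N'/2}$ and the fact that the factors decrease. Combining these estimates proves the lemma.
\end{proof}

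\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
The expectation is the sum, over the graphs in $\Omega_n$, of the supremum of $e^{cN^\alpha(x-\alpha)^2}L_n(x,y)$. We treat three ranges of $x$. The constant $\kappa<\min(\alpha,1-\alpha)$ is chosen small enough for the first and third ranges, depending on $\epsilon$. Throughout, $\epsilon\le k/N^\alpha\le1/\epsilon$.

\emph{Range 1: $x\le\kappa$.} If $o$ satisfies \eqref{eq:witness} and $e_o\le\epsilon/2$, then both $\varphi(\zeta_o)$ and $\varphi(1-\zeta_o)$ are at least $\epsilon/2$. Hence $\varphi(1/2)\ge\epsilon/2$.

Under $(x,y)$ and given $K_n=k$, the randomly ordered block sizes are i.i.d.\ variables conditioned on their sum $S_k$ being $N$. By \eqref{eq:eppf}, their common mass function may be taken to be
\[
\frac{(1-x)_{d-1}z^d}{d!\,W},\qquad z=e^{-k/N},\qquad W=\frac{1-(1-z)^x}x .
\]
For large $n$ we have $1/(2\kappa)\le W\le C\log N$, uniformly in $x\le\kappa$. The mean is $z(1-z)^{x-1}/W\le N/(kW)$. For $\kappa\le1/4$, Markov's inequality gives $\Pr(S_{k-1}<N)\ge1/2$ before conditioning. Every $d\le N$ has mass at least $e^{-k}/(2N^2W)$. Therefore $\Pr(S_k=N)\ge cN^{-3}e^{-k}$.

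Also $\E2^{-d_1}\le1/W$. With $\lambda=6/\epsilon$ and $\kappa$ so small that $W\ge e^\lambda$, Chernoff's bound gives, before conditioning,
\[
\Pr(\varphi(1/2)\ge\epsilon/2)\le\exp(-\lambda\epsilon k/2+ke^\lambda/W)\le e^{-2k}.
\]
Together with Lemma~\ref{lm:matching} and a union bound over $o$, this yields $\Pr_{x,y}(\Omega_n\mid K_n=k)\le e^{-c_1N^\alpha}$.

The conditional probability of a graph given $K_n$ does not depend on $y$, and it dominates $L_n(x,y)$. It is a ratio of sums of products $\prod_v(1-x)_{d_v-1}$, so its logarithmic derivative in $x$ is bounded by $2N$ in absolute value. Its supremum over $x\le\kappa$ is thus at most a constant times its sum over a grid of $N$ points. After summing over $k$, this range contributes at most $CN^2e^{(c-c_1)N^\alpha}$, which is bounded if $c<c_1$.

\emph{Range 2: $\kappa\le x\le1-\kappa$.} Put $r=|x-\alpha|$. We first show that
\begin{equation}\label{eq:test}
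{\Pr}_{x,0}(\Omega_n)\le Ce^{-c_2N^\alpha r^2}.
\end{equation}
We may assume that $N^{\alpha/2}r$ exceeds a large constant. Let $\varphi_x(z)=1-(1-z)^x$ and $e_*=\sup_{[0,1]}|\varphi-\varphi_x|$. By \eqref{eq:eppf}, the probability under $(x,0)$ of $K_n=k$ with randomly ordered sizes $d_1,\dots,d_k$ is
\[
\frac N{xk}\prod_v\sigma_x(d_v)\cdot\one\Bigl\{\sum_vd_v=N\Bigr\}.
\]
Uniformly in this range, $|\varphi_x(e^{\mathrm it})|\le e^{-c|t|^x}$ for $|t|\le\pi$. Near zero this holds because $|\arg(1-e^{\mathrm it})^x|\le\pi x/2$, and away from zero it holds by aperiodicity and compactness. By Fourier inversion, a sum of at least $\lfloor k/2\rfloor$ independent $\sigma_x$ variables has all point masses at most $Ck^{-1/x}$.

Fix a small $\gamma>0$. If $e_*>\gamma r$, the empirical distribution function of one half of the sizes is more than $\gamma r$ away from that of $\sigma_x$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to that half and the point mass bound to the other half. Summing over $k$, we get
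\[
{\Pr}_{x,0}(e_*>\gamma r,\ \epsilon\le K_n/N^\alpha\le1/\epsilon)\le CN^{1-\alpha/x}e^{-c'N^\alpha r^2}\le C'e^{-c'N^\alpha r^2/2},
\]
because $N^{1-\alpha/x}\le e^{(r/\kappa)\log N}$.

Now suppose that $e_*\le\gamma r$ and that $o$ satisfies \eqref{eq:witness}. If also $e_o\le\gamma r$, then $a_o$ and $a_o'$ are within $2\gamma r$ of $\zeta_o^x$ and $(1-\zeta_o)^x$. This implies $|a_o^{1/x}+(a_o')^{1/x}-1|\le4\gamma r/\kappa$. But the derivative of $x\mapsto a_o^{1/x}+(a_o')^{1/x}$ is bounded below by a positive constant on $[\kappa,1-\kappa]$. For small $\gamma$ this contradicts \eqref{eq:witness}, so $e_o>\gamma r$.

If in addition $d_o<\eta N$ for a small constant $\eta$, then $\zeta_o\le2\eta$ and $1-\varphi(1-\zeta_o)\le(2\eta)^\kappa+\gamma<\epsilon/2$. In this case $e_o>\epsilon/2$. At most $1/\eta$ vertices have $d_o\ge\eta N$. By Lemma~\ref{lm:matching}, given sizes with $e_*\le\gamma r$, the probability of $\Omega_n$ is therefore at most $C\eta^{-1}e^{-ck\gamma^2r^2}+Cke^{-ck\epsilon^2/4}$. This proves \eqref{eq:test}.

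Take an equally spaced grid $(x_j)$ of $[\kappa,1-\kappa]$, including the endpoints, with mesh of order $N^{-\alpha/2}$. On $\Omega_n$, \eqref{eq:convex} gives $L_n(x,0)\le C\{L_n(x_j,0)+L_n(x_{j+1},0)\}$ for $x\in[x_j,x_{j+1}]$. By Lemma~\ref{lm:theta}(A) and \eqref{eq:test}, for small $c$ this range contributes at most
\[
C\sum_je^{c_2N^\alpha(x_j-\alpha)^2/2}\,{\Pr}_{x_j,0}(\Omega_n)\le C'.
\]

\emph{Range 3: $x\ge1-\kappa$.} For large $n$, \eqref{eq:witness} implies $a_o+a_o'-1\ge2\epsilon'$ for some $\epsilon'>0$ depending only on $(\epsilon,\alpha)$. So at least $\epsilon'K_n$ vertices have degree at least two. Every partition in \eqref{eq:lik} then has at least that many blocks of size at least two.

The sum in \eqref{eq:lik} is consequently at most $(2\kappa)^{\epsilon'K_n}$ times its value at $x=1/2$. For $y\ge0$, the first factor is at most $2^{K_n}$ times its value at $(1/2,y)$. For $y<0$, it is at most $(K_n-1)!/(N-2)!$, which is at most $N2^{K_n}$ times its value at $(1/2,0)$. For small $\kappa$ and large $n$, we conclude that
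\[
L_n(x,y)\le e^{-K_n}\sup_{y'>-1/2}L_n(1/2,y')\qquad\text{on }\Omega_n .
\]
For $c\le\epsilon$, the contribution of this range is therefore bounded by that of Range 2.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:mle}, Corollary~\ref{cor:eff} and Theorem~\ref{th:hub}(B)}
By Proposition~\ref{prop:envelope} and Markov's inequality,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\Pr\Bigl(\sup_{|x-\alpha|>RN^{-\alpha/2},\ y>-x}L_n(x,y)\ge L_n(\alpha,\theta)\Bigr)=0.
\]
For $|x-\alpha|\le RN^{-\alpha/2}$, Lemma~\ref{lm:theta}(B) confines the maximization over $y/x$ to any small compact neighborhood of $z^*$. Thus a global maximizer exists with probability tending to one, and every maximizer has $\hat\alpha_n=\alpha+O_p(N^{-\alpha/2})$ and $\hat\theta_n\to^p\alpha z^*$.

The same lemma and Theorem~\ref{th:lamn} give, uniformly for $|x-\alpha|\le RN^{-\alpha/2}$,
\[
\log\frac{\sup_yL_n(x,y)}{\sup_yL_n(\alpha,y)}=\sqrt{K_n}(x-\alpha)\Delta_n-\tfrac12K_n(x-\alpha)^2\J+o_p(1).
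\]
Since $\J>0$, we obtain $\sqrt{K_n}(\hat\alpha_n-\alpha)=\Delta_n/\J+o_p(1)$, and the maximum of the left side is $\Delta_n^2/(2\J)+o_p(1)$. The stable convergence of $\Delta_n$ and $K_n/N^\alpha\to\M$ complete the proof of Theorem~\ref{th:mle}.

Theorem~\ref{th:lamn} says that the experiment with $\theta$ known is locally asymptotically mixed normal, with rate $N^{\alpha/2}$ and information $\M\J$. The local asymptotic minimax theorem for such experiments \cite[Section 6.6]{LY} bounds the limiting maximal risk for a bounded bowl-shaped loss from below by the expected loss of $Z/\sqrt{\M\J}$. This is the inequality in Corollary~\ref{cor:eff}(A). By the expansion of $\hat\alpha_n$ and Le Cam's third lemma, $N^{\alpha/2}(\hat\alpha_n-x_n)\to Z/\sqrt{\M\J}$ in law under $(x_n,\theta)$ whenever $N^{\alpha/2}(x_n-\alpha)$ is bounded. This gives equality for the MLE.

For Corollary~\ref{cor:eff}(B), let $\varpi$ be the prior density of $x$ and $\varrho$ the prior law of $y/x$. The posterior density of $x$ is proportional to
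\[
\varpi(x)L_n(x,0)\int e^{\Phi_{n,x}(z)}\varrho(\dd z).
\]
By Lemma~\ref{lm:theta}(B), the integrand is bounded for large $n$, and the integral converges to $\int e^\Phi\dd\varrho\in(0,\infty)$, uniformly for $|x-\alpha|\le RN^{-\alpha/2}$. On these neighborhoods, Theorems~\ref{th:lamn} and \ref{th:mle} show that the posterior density is proportional to $\exp\{-K_n\J(x-\hat\alpha_n)^2/2+o_p(1)\}$. By Proposition~\ref{prop:envelope}, the posterior mass of their complements tends to zero in probability as $n\to\infty$ and then $R\to\infty$. This proves convergence in total variation.

Finally, compare Lemma~\ref{lm:local} with Theorem~\ref{th:lamn} at $h=1$. Because $\J_m\to\J$, the difference $\Delta_{n,m}-\Delta_n$ tends to zero in probability as $n\to\infty$ and then $m\to\infty$. Since
\[
\sqrt{K_n}(\hat\alpha_{n,m}-\hat\alpha_n)=\Delta_{n,m}/\J_m-\Delta_n/\J+o_p(1),
\]
Theorem~\ref{th:hub}(B) follows. \qed

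\end{document}
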